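\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}

\newcommand{\tran}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Optimal Combination Weights for Diffusion Learning\\ with Neighbour Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion learning over $K$ agents that hold different data, run local updates with step-size $\mu$, and each listen to a random subset of their neighbours. We ask which combination weights minimize the steady-state mean-square deviation. Without subsampling, all doubly-stochastic weights give the same leading term, of order $\mu/K$. With subsampling, its worst-case value ranges from order $\mu/K$ to order $\mu K$. For undirected networks, we construct asymmetric weights that keep it at $O(\mu)$ whenever there is no cut vertex, which is the best possible guarantee for this class. On all undirected networks of bounded degree, these weights are optimal up to a constant factor and an additive $O(\mu)$. We then determine how well the optimum can be approximated in polynomial time. A ratio $O(K)$ is achievable on undirected networks and a ratio $O(K^2)$ on directed networks, and lowering either exponent is NP-hard.
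\end{abstract}

\section{Introduction and Related Material}
A basic benefit of cooperation is that $K$ agents running diffusion or decentralized gradient descent attain a mean-square deviation (MSD) of order $\mu/K$. The leading term is the same for every primitive doubly-stochastic combination matrix \cite{sayed,pu,versini}. Weight design has therefore concentrated on other criteria, such as the consensus rate, which leads to convex programs for fixed or symmetric random links \cite{xiao,jakovetic}, or finite-horizon performance \cite{colla}. Rizk, Yuan and Sayed \cite{rizk} introduced a diffusion strategy in which each agent runs local updates, samples its own neighbours, and moves the unused weights to its self-weight. Agent $k$ may thus listen to $\ell$ in a round where $\ell$ ignores $k$, and the local risks need not share a minimizer. Their work takes the combination matrix as given. We ask how it should be chosen.

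Earlier performance studies do not answer this question. The analysis in \cite{zhao} assumes a common minimizer. The MSD expression in \cite{rizk} concerns the federated case, and in the sequel \cite{rizk2} every realized matrix is doubly-stochastic. The closest work is that of Morral, Bianchi and Fort \cite{morral}. For decaying step-sizes, they derive a general asymptotic covariance and show that it can be degraded when the matrices are doubly-stochastic only on average. For pure averaging, Frasca and Hendrickx \cite{frasca} show that independent one-way updates with self-weights bounded below cause a relative mean-square error $O(1/K)$ on any graph. For a different objective, mean hitting times, Hamiltonian cycles are known to be optimal and to outperform reversible chains \cite{borkar,franssen}. To our knowledge, neither the best MSD that weights can achieve under subsampling nor the complexity of achieving it has been studied.

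Section~\ref{sec:net} reduces the worst-case MSD, within a factor of two, to a functional $\Phi$ of the weights. This step is a constant step-size counterpart of \cite{morral}. The main results are in Section~\ref{sec:design}. Theorem~\ref{th:design} constructs the weights and shows that, on undirected networks, only cut vertices can force the MSD to grow with $K$. Theorems~\ref{th:und}--\ref{th:approx} give the exact approximability exponents. Section~\ref{sec:ex} works out examples, among them a network on which every symmetric rule loses a factor of order $K^2$.

\section{Subsampled Network}\label{sec:net}
\subsection{Problem Setup}
The agents seek the minimizer $w^o\in\mathbb{R}^M$ of:
\begin{align}
J(w)\eqdef\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)\eqdef\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).
\end{align}
The network $\cG$ is a strongly connected digraph without loops, in which an arc $e=(k,\ell)$ means that its tail $k$ may listen to its head $e^+=\ell$. It is \emph{undirected} if the reverse of every arc is an arc. The weight that $k$ gives to $\ell$ is the entry $a_{\ell k}$ of the combination matrix $A$, which need not be symmetric even if $\cG$ is undirected.

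\begin{assumption}[\textbf{Admissible weights}]\label{as:A}
The matrix $A$ is nonnegative, irreducible and doubly-stochastic, and $a_{\ell k}=0$ unless $\ell=k$ or $(k,\ell)$ is an arc. We call $A$ \emph{lazy} if, in addition, all $a_{kk}\ge1/2$. \qed
\end{assumption}

\begin{assumption}[\textbf{Risks and losses}]\label{as:J}
Each loss is twice differentiable with a Lipschitz gradient. Each $J_k$ is strongly convex and satisfies $\|\nabla^2J_k(w^o+y)-\nabla^2J_k(w^o)\|\le\kappa\|y\|$ for small $y$. \qed
\end{assumption}

Double stochasticity is what keeps the limit point at $w^o$, since otherwise the risks are reweighted by the Perron vector \cite{morral,rizk}. The initial models are deterministic. In round $i$, agent $k$ starts from $\bm w_{k,i-1}$ and takes $T$ stochastic gradient steps of size $\mu$, with independent uniform samples $\bm x_{k,i,t}$, to obtain $\bm\psi_{k,i}$. It then sets:
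\begin{align}\label{eq:alg}
\bm w_{k,i}=\bm\psi_{k,i}+\sum_{\ell\ne k}\bm\xi_{\ell k,i}\,a_{\ell k}(\bm\psi_{\ell,i}-\bm\psi_{k,i}),
\end{align}
where the $\bm\xi_{\ell k,i}$ are independent Bernoulli variables with mean $q\in(0,1)$. This is the strategy of \cite{rizk} with participation probabilities $q_k=1$ and sampling probabilities $q_{\ell k}=q$. We define:
\begin{align}
\mathrm{MSD}\eqdef\limsup_{i\to\infty}\frac1K\sum_k\E\|\bm w_{k,i}-w^o\|^2,\qquad \lambda\eqdef T\,\frac{1-q}{q}.
\end{align}
We also write $g_k=\nabla J_k(w^o)$ and $H=\nabla^2J(w^o)$, and let $R_k$ be the covariance of $\nabla Q_k(w^o;\bm x_{k,i,t})$.

\medskip
\noindent{\bf Loads}. Put $c_{k\ell}=a_{\ell k}$ on the arc $(k,\ell)$. Then $c$ is a \emph{circulation}: it is nonnegative, and its inflow equals its outflow at every agent. Let $L=A^\tran-I$, so that $(Lv)_k=\sum_\ell c_{k\ell}(v_\ell-v_k)$. For any vectors $g_k$ with sum zero, the equations $(Lv)_k=g_k/K$ determine $v$ up to a common shift. We define the \emph{load} of an arc, and the worst total squared load, by:
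\begin{align}\label{eq:load}
f_{k\ell}\eqdef c_{k\ell}(v_\ell-v_k),\qquad
\Phi(A)\eqdef\sup\Big\{\sum_e\|f_e\|^2:\ \sum_kg_k=0,\ \|g_k\|\le1\Big\},
\end{align}
where the supremum also runs over the dimension $M$. Scaling $c$ does not change the loads. Hence any circulation that strongly connects the agents yields a lazy admissible matrix with the same $\Phi$. For every agent $k$ and, by flow balance, every set $S$ of agents:
\begin{align}
\sum_\ell f_{k\ell}&=g_k/K,\label{eq:node}\\
\sum_{k\in S}(Lv)_k&=\sum_{e\text{ leaves }S}c_ev_{e^+}-\sum_{e\text{ enters }S}c_ev_{e^+}.\label{eq:cut}
\end{align}

\subsection{Stability Analysis}
Throughout the rest of this section, constants may depend on everything except $\mu$ and $i$, matrix norms are Frobenius norms, and $\E_{i-1}$ denotes expectation given the first $i-1$ rounds.

We stack the agents' vectors as the rows of $K\times M$ matrices, so that \eqref{eq:alg} reads $\bm W_i=\bm P_i\bm\Psi_i$. The matrix $\bm P_i$ is row-stochastic, has independent rows, and has mean $\bar P=I+qL$. Let $G$, $U$, $\bm S_i$ and $\bm E_i$ have the respective rows:
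\begin{align*}
g_k,\quad \frac Kq v_k,\quad \sum_t\big[\nabla Q_k(w^o;\bm x_{k,i,t})-g_k\big],\quad
\sum_t\big[\nabla Q_k(\bm w_{k,i,t};\bm x_{k,i,t})-\nabla Q_k(w^o;\bm x_{k,i,t})\big],
\end{align*}
where $\bm w_{k,i,t}$ is the starting point of the $t$th local step. Since $(\bar P-I)U=G$, the centred error $\bm X_i=\bm W_i-\one w^{o\tran}-\mu T(U+G)$ satisfies:
\begin{align}\label{eq:rec}
\bm X_i=\bm P_i\bm X_{i-1}+\mu\bm N_i-\mu\bm B_i,\qquad
\bm N_i\eqdef T(\bm P_i-\bar P)U-\bm P_i\bm S_i,\quad \bm B_i\eqdef\bm P_i\bm E_i.
\end{align}
The pairs $(\bm P_i,\bm N_i)$ are i.i.d.\ and bounded, and $\E\bm N_i=0$. Let $\Pi=I-\one\one^\tran/K$, and split the error into $\bm z_i=\bm X_i^\tran\one/K$ and $\bm D_i=\Pi\bm X_i$. The local iterates move by at most $C\mu(1+\|\bm X_{i-1}\|)$ within a round. As the gradients are Lipschitz and $\one^\tran\bar P=\one^\tran$, we get:
\begin{align}
\|\bm B_i\|&\le C(\|\bm X_{i-1}\|+\mu),\label{eq:B1}\\
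\E_{i-1}\bm B_i^\tran\one/K&=T\nabla J(w^o+\bm z_{i-1})+O(\|\bm D_{i-1}\|+\mu+\mu\|\bm z_{i-1}\|).\label{eq:B2}
\end{align}

\begin{lemma}[\textbf{Limiting weights}]\label{lem:Sigma}
The quantity $\E\|\Pi\bm P_n\cdots\bm P_1\|^4$ decays geometrically, and $\bm P_n\cdots\bm P_1\to\one\bm\pi^\tran$ almost surely. The matrix $\Sigma=\E\bm\pi\bm\pi^\tran$ satisfies $\Sigma=\E\bm P_i^\tran\Sigma\bm P_i$, $\Sigma\one=\one/K$ and $\Sigma_{kk}\ge1/K^2$. If $A$ is lazy, then $\Sigma_{kk}\le2/K^2$.
\end{lemma}
\begin{proof}
Fix a spanning tree of positive arcs directed towards a root. With positive probability, exactly these arcs are sampled for $K$ consecutive rounds. The resulting product has a positive column, so it contracts $\max_ky_k-\min_ky_k$ by a fixed factor. No round increases the maximum or decreases the minimum. This gives the decay and the limit. Conditioning on $\bm P_1$ gives the equation for $\Sigma$. Since $\bar P^n\to\one\one^\tran/K$, we have $\E\bm\pi=\one/K$, which gives the next two claims.

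For the last claim we start from an inequality of \cite[Lemma 3]{frasca}. Let $A$ be lazy. The variance of a vector $y$ under row $k$ of $\bm P$ is at least $\bm P_{kk}\sum_\ell\bm P_{k\ell}(y_\ell-y_k)^2$. Its variance under row $k$ of $\bar P$ is at most $\sum_\ell\bar P_{k\ell}(y_\ell-y_k)^2$. Summing over $k$ gives $I-\E\bm P^\tran\bm P\succeq\frac12(I-\bar P^\tran\bar P)$. The covariances $C_k$ of the rows therefore satisfy $\sum_kC_k\preceq\frac12(I-\bar P^\tran\bar P)$. By independence of the rows, $\Sigma=\bar P^\tran\Sigma\bar P+\sum_k\Sigma_{kk}C_k$. With $s=\max_k\Sigma_{kk}$, it follows that:
\begin{align*}
\Sigma-\tfrac s2I\preceq\bar P^\tran(\Sigma-\tfrac s2I)\bar P.
\end{align*}
Iterating gives $\Sigma-\frac s2I\preceq\one\one^\tran/K^2$, so $s\le2/K^2$.
\end{proof}

\begin{theorem}[\textbf{Fourth-order stability}]\label{th:stab}
Under Assumptions \ref{as:A} and \ref{as:J}, for small $\mu$ and all sufficiently large $i$:
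\begin{align}
\E\|\bm z_i\|^4=O(\mu^2),\qquad\E\|\bm D_i\|^4=O(\mu^4),\qquad\|\E\bm D_i\|=O(\mu^{3/2}).
\end{align}
\end{theorem}
\begin{proof}
For deterministic $X$, let $\cU(X)=\sum_{n\ge0}\E\|\Pi\bm P_n\cdots\bm P_1X\|^4$. By Lemma~\ref{lem:Sigma}, $\cU^{1/4}$ is a seminorm equivalent to $\|\Pi X\|$. Also $\E\,\cU(\bm PX)=\cU(X)-\|\Pi X\|^4$. Put $\alpha_i=\E\|\bm z_i\|^4$ and $\beta_i=\E\,\cU(\bm X_i)$. From \eqref{eq:rec}, \eqref{eq:B1} and $(a+b)^4\le(1+\delta)a^4+C_\delta b^4$, there is $\gamma<1$ such that:
\begin{align}\label{eq:beta}
\beta_i\le\gamma\beta_{i-1}+C\mu^4(1+\alpha_{i-1}).
\end{align}
Write $\bm z_i=\bm y+\bm r$ with $\bm y=\E_{i-1}\bm z_i$. Relations \eqref{eq:rec}--\eqref{eq:B2} and strong convexity give, for some $\nu>0$:
\begin{align*}
\|\bm y\|\le(1-3\nu\mu)\|\bm z_{i-1}\|+C\mu(\|\bm D_{i-1}\|+\mu),\qquad
\|\bm r\|\le C(\|\bm D_{i-1}\|+\mu+\mu\|\bm z_{i-1}\|).
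\end{align*}
By convexity, $\|\bm y\|^4\le(1-3\nu\mu)\|\bm z_{i-1}\|^4+C\mu(\|\bm D_{i-1}\|^4+\mu^4)$. Since $\bm r$ is conditionally centred:
\begin{align*}
\E_{i-1}\|\bm z_i\|^4\le\|\bm y\|^4+8\|\bm y\|^2\E_{i-1}\|\bm r\|^2+3\E_{i-1}\|\bm r\|^4\le(1+\nu\mu)\|\bm y\|^4+\frac C\mu\E_{i-1}\|\bm r\|^4.
\end{align*}
Thus $\alpha_i\le(1-\frac32\nu\mu)\alpha_{i-1}+C_1\beta_{i-1}/\mu+C\mu^3$. With \eqref{eq:beta}, the sequence $u_i=\alpha_i+2C_1\beta_i/((1-\gamma)\mu)$ satisfies $u_i\le(1-\nu\mu)u_{i-1}+C\mu^3$. This proves the first bound, and \eqref{eq:beta} then gives the second. Finally, $\E\bm D_i=\Pi\bar P\,\E\bm D_{i-1}-\mu\Pi\,\E\bm B_i$, where $\Pi\bar P$ is stable and $\E\|\bm B_i\|=O(\mu^{1/2})$.
\end{proof}

\subsection{Performance Analysis}
The gradients at $w^o$ are unknown when the weights are chosen, so we judge $A$ by its worst case. Let $\cM(A)$ be the supremum of $\lim_{\mu\to0}\mathrm{MSD}/\mu$ over all problems normalized by $H\succeq I$, $\Tr R_k\le1$ and $\|g_k\|\le1$. Let $\cM^\star(\cG)$ be its infimum over admissible $A$.

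\begin{theorem}[\textbf{Steady-state MSD}]\label{th:MSD}
Under Assumptions \ref{as:A} and \ref{as:J}:
\begin{align}\label{eq:MSD}
\mathrm{MSD}=\frac\mu2\sum_k\Sigma_{kk}\Big(\Tr(H^{-1}R_k)+\lambda K^2\sum_\ell f_{k\ell}^\tran H^{-1}f_{k\ell}\Big)+O(\mu^{3/2}).
\end{align}
Consequently:
\begin{align}\label{eq:sand}
\frac12\Big(\frac1K+\lambda\Phi(A)\Big)\le\cM(A)\le\frac1K+\lambda\Phi(A),
\end{align}
where the lower bound holds for all admissible $A$ and the upper bound for lazy $A$.
\end{theorem}
\begin{proof}
Let $Z_i=\E\bm X_i^\tran\Sigma\bm X_i$, with $i$ large. Since $\Sigma\one=\one/K$, we have $Z_i=\E\bm z_i\bm z_i^\tran+O(\mu^2)$. Assumption~\ref{as:J} gives $\nabla J(w^o+z)=Hz+O(\|z\|^2)$ for all $z$. Using $\bm P_i\bm X_{i-1}=\one\bm z_{i-1}^\tran+\bm P_i\bm D_{i-1}$, Theorem~\ref{th:stab} and \eqref{eq:B1}--\eqref{eq:B2}:
\begin{align*}
\E(\bm P_i\bm X_{i-1})^\tran\Sigma\bm N_i&=(\E\bm D_{i-1})^\tran\,\E\bm P_i^\tran\Sigma\bm N_i=O(\mu^{3/2}),\\
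\E(\bm P_i\bm X_{i-1})^\tran\Sigma\bm B_i&=TZ_{i-1}H+O(\mu^{3/2}).
\end{align*}
Expanding \eqref{eq:rec} and using the invariance of $\Sigma$ now yields:
\begin{align*}
Z_i=Z_{i-1}-\mu T(HZ_{i-1}+Z_{i-1}H)+\mu^2\Omega+O(\mu^{5/2}),\qquad\Omega\eqdef\E\bm N_i^\tran\Sigma\bm N_i.
\end{align*}
The linear part contracts by a factor $1-\Theta(\mu)$. So $Z_i=\mu Z+O(\mu^{3/2})$ for large $i$, where $T(HZ+ZH)=\Omega$ and hence $\Tr Z=\Tr(H^{-1}\Omega)/(2T)$. The matrices $\bm S_i$ and $\bm P_i-\bar P$ are independent, and each has independent centred rows. Therefore:
\begin{align*}
\Omega=\sum_k\Sigma_{kk}\Big(TR_k+T^2q(1-q)\frac{K^2}{q^2}\sum_\ell f_{k\ell}f_{k\ell}^\tran\Big).
\end{align*}
As $\E\|\bm w_{k,i}-w^o-\bm z_i\|^2=O(\mu^2)$, this proves \eqref{eq:MSD}. Lemma~\ref{lem:Sigma} gives the upper bound in \eqref{eq:sand}. It also gives the lower bound, on taking $Q_k(w;x)=\frac12\|w\|^2+(g_k+x)^\tran w$ with two opposite unit vectors as data.
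\end{proof}

The loads have a useful combinatorial form. A \emph{tree rooted at $s$} selects one outgoing arc at each agent other than $s$, so that all paths lead to $s$. Its weight is the product of the $c_e$ over its arcs. Let $\tau_s(e)$ be the probability that $e$ belongs to such a tree drawn proportionally to weight, and let $\bar\tau=\frac1K\sum_s\tau_s$. The Markov chain tree theorem \cite{tree} states that the stationary probability of $s$, for irreducible rates $c$, is proportional to the total weight of the trees rooted at $s$. Differentiating it is a standard device in sensitivity analysis \cite{owen}.

\begin{lemma}[\textbf{Tree representation}]\label{lem:tree}
If $\sum_sg_s=0$, then $f_e=-\frac1K\sum_s\tau_s(e)g_s$. In particular, $\Phi(A)\le K$ for every admissible $A$.
\end{lemma}
\begin{proof}
Differentiate the stationarity equation $p^\tran L=0$ with respect to $\log c_e$, at the given rates, where $p=\one/K$. Applying the result to $v$ gives $\sum_s\dot p_sg_s+f_e=0$. By the tree theorem, $\dot p_s=(\tau_s(e)-\bar\tau(e))/K$, which proves the formula. If all $\|g_s\|\le1$, then $\|f_e\|\le\bar\tau(e)\le1$, while $\sum_e\bar\tau(e)=K-1$.
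\end{proof}

\section{Weight Design}\label{sec:design}
\subsection{Construction of the Weights}
In this subsection $\cG$ is undirected, with maximum degree $\Delta$. A \emph{block} is a maximal connected subgraph with no cut vertex of its own, so it is either 2-connected or a bridge. Fix a root agent $o$. For each block $\cB$, let $o_\cB$ be its vertex nearest to $o$, and let $Y_\cB$ be the component of $\cG-o_\cB$ containing $\cB-o_\cB$. Define:
\begin{align}
\chi(\cG)\eqdef\min_o\sum_\cB\big(|Y_\cB|/K\big)^2.
\end{align}
This number is computable in polynomial time, and it is below one if $\cG$ has no cut vertex.

The loads can be computed block by block. Deleting the edges of $\cB$ leaves one component for each $x\in\cB$. Let the \emph{mass} $\rho_x$ be the fraction of all agents in that component, and let $h_x$ be the sum of $g_k/K$ over it. We extend $\rho$ and $h$ additively to sets, and note that $\rho(\cB-o_\cB)=|Y_\cB|/K$. A circulation is a sum of weighted directed cycles, each lying in one block. Its restriction to a block is thus a circulation, and the loads on that block sum to zero. Summing \eqref{eq:node} over the component of $x$ gives:
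\begin{align}\label{eq:block}
\sum_{\ell\in\cB}f_{x\ell}=h_x,\qquad\text{and }\|h_x\|\le\rho_x\text{ if all }\|g_k\|\le1.
\end{align}

We need a rooted form of the fact that graphs have cycle separators \cite{kao}. The proof is the usual rerouting argument, as in \cite{birmele}.

\begin{lemma}[\textbf{Halving path}]\label{lem:half}
Let $\cD$ be a connected proper subset of a block $\cB$, and let $x_1\in\cD$ have a neighbour in $\cB\setminus\cD$. One can find in polynomial time a path $x_1\cdots x_r$ in $\cD$, with $r\ge1$, such that $x_r$ has a neighbour in $\cB\setminus\cD$ and every component of the rest of $\cD$ has mass at most $\rho(\cD)/2$.
\end{lemma}
\begin{proof}
Start with the path consisting of $x_1$. Suppose that a component $\cC$ has mass above $\rho(\cD)/2$, and let $x_j$ be the last path vertex adjacent to it. If $\cC$ has a neighbour in $\cB\setminus\cD$, replace everything after $x_j$ by a path in $\cC$ ending next to that neighbour. Otherwise, as $x_j$ is not a cut vertex of $\cB$, there is a largest $i<j$ with $x_i$ adjacent to $\cC$. Replace the vertices strictly between $x_i$ and $x_j$ by a nonempty path in $\cC$.

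In both cases, the discarded vertices have no neighbour in $\cC$. Each new component is thus either a proper subset of $\cC$, or disjoint from $\cC$ and of mass below $\rho(\cD)/2$. The procedure ends within $|\cD|$ steps.
\end{proof}

\begin{theorem}[\textbf{Achievable performance}]\label{th:design}
For every undirected network, one can compute in polynomial time a lazy admissible $A$ with:
\begin{align}\label{eq:up}
\Phi(A)\le32\,\chi(\cG).
\end{align}
It uses at most $2(K-1)$ arcs, and its nonzero entries are at least $K^{-4}/5$. Conversely, every admissible $A$ satisfies:
\begin{align}\label{eq:low}
\Phi(A)\ge\frac{\chi(\cG)-1}{3\Delta}.
\end{align}
\end{theorem}
\begin{proof}
\emph{Construction.} Take a root attaining $\chi$, and work in one block $\cB$. We build a tree of connected \emph{regions}, each with an \emph{entry arc} from outside. The region of depth $0$ is $\cB-o_\cB$, entered from $o_\cB$. Given a region $\cD$ with entry arc $(a,x_1)$, take the path of Lemma~\ref{lem:half} and a neighbour $b\in\cB\setminus\cD$ of $x_r$. The \emph{ear} of $\cD$ is:
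\begin{align*}
a\to x_1\to\cdots\to x_r\to b.
\end{align*}
The children of $\cD$ are the components of $\cD\setminus\{x_1,\dots,x_r\}$. Each receives an entry arc from some $x_j$, which is possible because $\cD$ is connected.

The ears are arc-disjoint. By induction, every outside neighbour of $\cD$ is $o_\cB$ or lies on the path of a proper ancestor, and the ears of the proper ancestors strongly connect all these vertices. Hence the ear of $\cD$ closes to a directed cycle using only the ears of its ancestors. Moreover, \emph{the only ear arc entering $\cD$ is its entry arc}. Indeed, the ears of its descendants have all their tails in $\cD$, and those of ancestors and of disjoint regions have no head in $\cD$.

Give the cycle of a region $\cD$ of depth $d$ the weight $\omega_\cD=6^{-d}\rho(\cD)$, and let $c$ be the sum of these cycles over all regions and blocks. An arc $e$ in the ear of $\cD$ is used only by $\cD$ and its descendants. Regions of equal depth are disjoint, so:
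\begin{align}\label{eq:ce}
\omega_\cD\le c_e\le\tfrac65\,\omega_\cD.
\end{align}
The cycles of $\cB$ have total weight at most $\frac65|Y_\cB|/K$. An agent differs from $o_\cB$ in at most one of its blocks, and the sets $Y_\cB$ of its other blocks are disjoint. Its outflow is thus at most $12/5$, and $c/5$ defines a lazy matrix. Since $1/K\le\rho(\cD)\le2^{-d}$, we have $\omega_\cD\ge K^{-4}$. An ear with $r$ new vertices has $r+1\le2r$ arcs, which gives the arc count.

\emph{Upper bound.} Fix $g$ as in \eqref{eq:load}. Let $F_\cD$ be the sum of $\|f_e\|$ over the ear of $\cD$, and let $\Lambda=\max_\cD F_\cD/\rho(\cD)$ over the regions of $\cB$. Consider a region of depth $d$ with entry arc $e_0=(a,x_1)$. The arcs of $\cB$ leaving $\cD$ have total weight $c_{e_0}$. Applying \eqref{eq:cut} within the block, with \eqref{eq:block}, gives:
\begin{align*}
f_{e_0}=-h(\cD)+\sum_{e\text{ leaves }\cD}c_e(v_{e^+}-v_a).
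\end{align*}
Each head $e^+$ is joined to $a$ by a path within the ears of the proper ancestors $\cD'$. By \eqref{eq:ce}:
\begin{align*}
\|v_{e^+}-v_a\|\le\sum_{\cD'}\frac{F_{\cD'}}{\omega_{\cD'}}\le\Lambda\sum_{j<d}6^j\le\frac{6^d\Lambda}5.
\end{align*}
Therefore $\|f_{e_0}\|\le(1+6\Lambda/25)\rho(\cD)\le(1+\Lambda/4)\rho(\cD)$. By \eqref{eq:block}, the load on the ear arc leaving $x_j$ is $h_{x_j}$ minus the loads on the entry arcs of the children attached at $x_j$. The path and the children partition $\cD$, so the norms of these loads also sum to at most $(1+\Lambda/4)\rho(\cD)$. We conclude that $\Lambda\le2(1+\Lambda/4)$, that is, $\Lambda\le4$. Regions of depth $d$ are disjoint and have mass at most $2^{-d}|Y_\cB|/K$, so:
\begin{align*}
\sum_{e\text{ in }\cB}\|f_e\|^2\le\sum_\cD F_\cD^2\le16\sum_\cD\rho(\cD)^2\le32\big(|Y_\cB|/K\big)^2.
\end{align*}
Summing over the blocks proves \eqref{eq:up}.

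\emph{Lower bound.} For any root, two sets $Y_\cB$ are nested or disjoint. We can choose the root so that at most one of them has more than $K/2$ agents. Indeed, if such sets exist, take the smallest one, $Y_\cB$, and move the root to $o_\cB$. The sets inside $Y_\cB$ are unchanged, and all others are now disjoint from it.

Among the sets with at most $K/2$ agents, the maximal ones are disjoint. Merge them while the size stays at most $K/2$, which leaves at most three groups. For each group, take scalar $g$ equal to $1$ on the group and to the balancing constant in $[-1,0]$ elsewhere. If $Y_\cB$ lies in the group, then by \eqref{eq:block} the at most $\Delta$ loads leaving $o_\cB$ in $\cB$ sum to $-|Y_\cB|/K$. Their squares sum to at least $(|Y_\cB|/K)^2/\Delta$. Adding over blocks and groups gives $3\Phi(A)\ge(\chi-1)/\Delta$.
\end{proof}

For fixed $q$ and $T$, every 2-connected network therefore has $\cM^\star=O(1)$, regardless of its diameter or spectral gap. On undirected networks of bounded degree, $1+\cM^\star$ is within constant factors of $1+\chi$. We next show that the additive constant cannot be removed by any efficient method, unless P $=$ NP.

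\subsection{Complexity Analysis}
If $\cG$ has a directed Hamiltonian cycle, we may use its arcs alone. Each agent then has a single load, equal to $g_k/K$ by \eqref{eq:node}, and $\Phi\le1/K$. The next proof establishes a converse on a family of networks. It must hold for all weights, however different their magnitudes.

\begin{theorem}[\textbf{Undirected gap}]\label{th:und}
For every $\epsilon>0$, it is NP-hard to distinguish 2-connected undirected networks on which some admissible $A$ has $\Phi(A)\le1/K$ from those on which all admissible $A$ have $\Phi(A)\ge K^{-\epsilon}/48^2$.
\end{theorem}
\begin{proof}
Deciding whether a loopless digraph $\cH$ on $m\ge3$ vertices has a Hamiltonian cycle is NP-complete \cite{karp}. We stretch the reduction of \cite{karp} to undirected graphs. Replace each vertex $u$ by a path with endpoints $u^-,u^+$ and $n=m^{\lceil8/\epsilon\rceil}$ interior vertices. Replace each arc $(u,w)$ by an edge $u^+w^-$. The resulting $\cG$ has $K=m(n+2)$ agents. For every $n\ge1$, it is Hamiltonian exactly when $\cH$ is, because a Hamiltonian cycle must traverse each path in full. We may assume that $\cG$ is 2-connected, as otherwise $\cH$ is not Hamiltonian. It remains to prove that $\cH$ is Hamiltonian if $\sqrt{\Phi(A)}\le1/(48m^4)$ for some $A$.

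\emph{Choice of terminals.} Call an arc \emph{core} if its tail is some $u^\pm$. There are at most $2m^2$ core arcs. For a core arc $e$, take the signs of $\tau_s(e)-\bar\tau(e)$, subtract their mean and halve them to obtain $g$. Lemma~\ref{lem:tree} gives:
\begin{align*}
\frac1K\sum_s|\tau_s(e)-\bar\tau(e)|=2|f_e|\le2\sqrt{\Phi(A)}.
\end{align*}
Put $\eta=1/(2m)$. Since $K/n\le3m$, each of the $m$ paths has an interior vertex $s$ with $\sum_{e\text{ core}}|\tau_s(e)-\bar\tau(e)|\le\eta/2$. Pick one on each path, and call the set $S$ of these vertices the \emph{terminals}.

For a nonempty proper subset $Z\subset S$, let $\phi^Z_k$ be the probability that the Markov chain with rates $c$, started at $k$, first hits $S$ in $Z$. Then $L\phi^Z$ vanishes off $S$, is nonpositive on $Z$, is nonnegative on $S\setminus Z$, and sums to zero. Let $b_Z$ be its sum over $S\setminus Z$, which is positive because $\phi^Z$ is not constant. Lemma~\ref{lem:tree} with $g=KL\phi^Z$ yields:
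\begin{align}\label{eq:core}
\sum_{(k,\ell)\text{ core}}c_{k\ell}\,|\phi^Z_\ell-\phi^Z_k|\le\eta\,b_Z.
\end{align}

Now remove the nonterminal interior vertices one at a time. If $x$ has neighbours $y,z$, join them with weights $c_{yz}=c_{yx}c_{xz}/d$ and $c_{zy}=c_{zx}c_{xy}/d$, where $d=c_{xy}+c_{xz}$. This preserves flow balance and irreducibility. As $\phi^Z$ is harmonic at $x$, we have $c_{yz}(\phi^Z_z-\phi^Z_y)=c_{yx}(\phi^Z_x-\phi^Z_y)$, and likewise at $z$. So $L\phi^Z$ and \eqref{eq:core} are preserved. From now on the graph is the one with $n=1$, and every arc is either core or leaves a terminal.

\emph{Each terminal has one exit.} For $Z=\{s\}$, we have $b_Z\le\sum_\ell c_{s\ell}=\sum_kc_{ks}$. By \eqref{eq:core}, $\sum_kc_{ks}(1-\phi^{\{s\}}_k)\le\eta\sum_kc_{ks}$. One of the two neighbours of $s$ thus has $\phi^{\{s\}}\ge1-\eta$. Call the other one $\ell(s)$. We claim that:
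\begin{align}\label{eq:exit}
\text{every nonempty proper }Z\subset S\text{ contains some }s\text{ with }\phi^Z_{\ell(s)}\le\eta.
\end{align}
Let $\phi=\phi^{S\setminus Z}=1-\phi^Z$ and $F(x)=x(1-x)$. Flow balance gives $\sum_{k,\ell}c_{k\ell}(F(\phi_\ell)-F(\phi_k))=0$. The function $F$ is $1$-Lipschitz on $[0,1]$, and $F(\phi)$ vanishes at terminals. Thus, by \eqref{eq:core}:
\begin{align*}
\sum_{s\in Z}\sum_\ell c_{s\ell}\,\phi_\ell(1-\phi_\ell)\le\eta\,b_{S\setminus Z}=\eta\sum_{s\in Z}\sum_\ell c_{s\ell}\,\phi_\ell.
\end{align*}
Some neighbour $\ell$ of some $s\in Z$ therefore has $\phi_\ell^Z\le\eta$. Since $\phi^Z\ge\phi^{\{s\}}$, this neighbour is $\ell(s)$, which proves \eqref{eq:exit}.

\emph{The exits form one cycle.} Consider the maps $\sigma:S\to S$ with $\phi_{\ell(s)}^{\{\sigma(s)\}}>\eta$ for all $s$. Such a map exists because $\eta<1/m$. By \eqref{eq:exit}, it has no nonempty proper invariant set, so it is a cyclic permutation. It is also unique: otherwise two such maps would differ at exactly one point, which is impossible for permutations. Hence:
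\begin{align*}
\phi_{\ell(s)}^{\{\sigma(s)\}}\ge1-(m-1)\eta>1/2.
\end{align*}
The sets $V_t=\{k:\phi_k^{\{t\}}>1/2\}$, for $t\in S$, are disjoint. Each is connected. Indeed, a component that missed $t$ would contain no terminal, and the vertices maximizing the harmonic function $\phi^{\{t\}}$ on it would form a closed set of the chain. We can thus join $\ell(s)$ to $\sigma(s)$ by a path inside $V_{\sigma(s)}$. With the edges $s\,\ell(s)$, these paths form a simple cycle through all terminals. Terminals have degree two, so the cycle is Hamiltonian, and so is $\cH$.
\end{proof}

On directed networks the gap covers almost the whole range from $1/K$ to $K$. We use the theorem of \cite{fhw}: it is NP-complete to decide whether a digraph with four distinct terminals has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Chaining copies of such an instance is an idea used for longest directed paths in \cite{bhk}.

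\begin{theorem}[\textbf{Directed gap}]\label{th:dir}
For every $\epsilon>0$, it is NP-hard to distinguish networks on which some admissible $A$ has $\Phi(A)\le7/K$ from those on which all admissible $A$ have $\Phi(A)\ge K^{1-\epsilon}/27$.
\end{theorem}
\begin{proof}
Take an instance $\cH$ with $m$ vertices. We may assume that each of the two paths exists separately, and that every vertex lies on a walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Place $N=m^{\lceil10/\epsilon\rceil}$ copies $\cH_1,\dots,\cH_N$ from left to right, and add the arcs $t_1^j\to s_1^{j+1}$ and $t_2^{j+1}\to s_2^j$. Add a left cap, which is a directed path from $t_2^1$ to $s_1^1$, and a right cap from $t_1^N$ to $s_2^N$. Each cap has $n=Nm^4$ new vertices. The network is strongly connected, and $2n\le K\le3n$.

\emph{Suppose that the disjoint paths exist.} Their copies form a simple directed cycle $\cC$ that contains all the added arcs. Give $\cC$ unit weight, add $\delta$ times a fixed strictly positive circulation, and let $\delta\to0$. For each root $s$, the tree distribution concentrates on the trees that miss exactly one arc of $\cC$. These exist because the network stays strongly connected when $\cC$ is contracted.

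Partition the agents into \emph{cells}, namely the copies and the individual cap vertices. The tail of the missing arc is $s$, or it leads to $s$ without returning to $\cC$. In either case it lies in the cell of $s$. In every other cell, the vertices of $\cC$ follow $\cC$, and the remaining vertices form an arbitrary forest directed into $\cC$. Tree weights factor over cells, so the law of this forest does not depend on $s$. The limiting marginals $\tau_s^0(e)$ thus have a common value $\tau^\circ(e)$ for all $s$ outside the cell of the tail of $e$. As $\sum_sg_s=0$, the limiting loads are:
\begin{align*}
f_e=-\frac1K\sum_{s\text{ in that cell}}\big(\tau_s^0(e)-\tau^\circ(e)\big)g_s.
\end{align*}
A tree has at most one arc leaving each vertex. Over the arcs with tails in a cell of size $r$, we get $\sum\|f_e\|\le2r^2/K$. Hence $\sum_e\|f_e\|^2\le4(Nm^4+2n)/K^2\le6/K$. The convergence is uniform in $g$ by Lemma~\ref{lem:tree}, so $\Phi\le7/K$ for small $\delta$.

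\emph{Suppose that the disjoint paths do not exist.} Let $A$ be admissible. Take $g=1$ on the new vertices of the left cap, $g=-1$ on those of the right cap, and $g=0$ elsewhere. Put $\theta=n/K\ge1/3$, and fix a copy $\cH_j$. The set of agents to its left has one outgoing arc, with head $s_1$, and one incoming arc, say $(t_2,y)$. Both have the same weight $b>0$, and \eqref{eq:cut} gives:
\begin{align}\label{eq:drop}
v_{s_1}-v_y=\theta/b.
\end{align}
Assume that $|f_e|<\theta/m^3$ for all arcs with tail in $\cH_j$. Call such an arc \emph{heavy} if $c_e\ge b/m^2$. Then $v$ changes by less than $\theta/(mb)$ along a heavy arc, and the other arcs inside $\cH_j$ have total weight below $b$. Using heavy arcs inside $\cH_j$, let $X$ be the set reachable from $s_1$, and $Y$ the set from which $t_2$ is reachable.

The sets $X$ and $Y$ are disjoint, since a path of at most $m$ heavy arcs from $s_1$ to $y$ would contradict \eqref{eq:drop}. At least $b$ flows into $X$, and less than $b$ leaves it inside $\cH_j$. So $X$ contains $t_1$ or $t_2$, and as $t_2\in Y$, it contains $t_1$. Likewise, at least $b$ flows out of $Y$ and less than $b$ enters it inside $\cH_j$, so $s_2\in Y$. This produces the two disjoint paths, a contradiction. Every copy therefore has a load of size at least $\theta/m^3$, and:
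\begin{align*}
\Phi(A)\ge\frac N{9m^6}\ge\frac K{27m^{10}}\ge\frac{K^{1-\epsilon}}{27}.\qquad\qedhere
\end{align*}
\end{proof}

\begin{theorem}[\textbf{Approximability of the optimal MSD}]\label{th:approx}
Fix $q\in(0,1)$ and $T\ge1$. One can compute in polynomial time an admissible $A$ with:
\begin{align}
\frac{\cM(A)}{\cM^\star(\cG)}\le\begin{cases}192(1+\lambda)K,&\cG\text{ undirected},\\ 2(1+\lambda)K^2,&\cG\text{ directed}.\end{cases}
\end{align}
Unless $\mathrm P=\mathrm{NP}$, for no $\epsilon>0$ can these ratios be improved to $O(K^{1-\epsilon})$ or $O(K^{2-\epsilon})$, respectively. This holds both for finding the weights and for estimating $\cM^\star$.
\end{theorem}
\begin{proof}
Let $\Phi^\star=\inf_A\Phi(A)$, so that $2\cM^\star\ge1/K+\lambda\Phi^\star$ by \eqref{eq:sand}. On an undirected network, the matrix of Theorem~\ref{th:design} satisfies:
\begin{align*}
\cM(A)\le1/K+32\lambda\chi\le1/K+32\lambda+96\lambda K\Phi^\star,
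\end{align*}
which gives the first ratio. On a directed network, add up one directed cycle through each arc and scale to a lazy matrix. Lemma~\ref{lem:tree} gives $\cM(A)\le1/K+\lambda K$, and hence the second ratio.

Hardness of estimating $\cM^\star$ follows from \eqref{eq:sand} and Theorems~\ref{th:und} and \ref{th:dir}, applied with $\epsilon/2$. In both proofs, the lower bound on $\Phi(A)$ is witnessed by one of polynomially many test vectors $g$. These vectors and their loads can be computed from a rational $A$ by solving linear systems. Testing the output of a better design algorithm would thus separate the two cases as well.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
We evaluate three families analytically, with $q$ and $T$ fixed.

\medskip
\noindent{\bf Ring}. Let $K$ be even, and let $g=1$ on one half of the ring and $g=-1$ on the other. If $A$ is symmetric, then $f_{k,k-1}=-f_{k-1,k}$, and \eqref{eq:node} becomes $f_{k,k+1}-f_{k-1,k}=g_k/K$. The clockwise loads form a triangular wave of height $1/2$, whose variance is $(K^2/4+2)/(12K^2)\ge1/48$. So every symmetric rule, including the Metropolis rule, has $\Phi\ge K/24$. Listening in one direction only gives $\Phi\le1/K$. Discarding half of the arcs thus improves the worst-case leading term from order $\mu K$ to order $\mu/K$.

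\medskip
\noindent{\bf Line}. Removing one edge from the ring makes every remaining edge a block, and $\chi=\Theta(K)$. By \eqref{eq:low}, the worst-case leading term is now at least of order $\mu K$ for all admissible weights.

\medskip
\noindent{\bf Clusters joined by hubs}. Take $r\ge2$ hubs and $r+1$ cliques of size $n\ge r$. Join each hub to one vertex of each clique, using distinct vertices for distinct hubs. This network is $r$-connected. Let $t_j(s)$ be the sum of $\tau_s$ over the $r$ arcs from the hubs into clique $j$. Then $\sum_jt_j(s)\le r$, so for some $j$ the average of $t_j$ over all roots is at most $r/(r+1)$. Yet $t_j(s)\ge1$ whenever $s$ lies in clique $j$. Let $g$ be the centred indicator of that clique. By Lemma~\ref{lem:tree}, the sum of the $r$ loads has magnitude at least $n/((r+1)K)$. As $K\le(r+2)n$, all admissible $A$ have $\Phi(A)\ge(r+2)^{-5}$. The $O(1)$ guarantee of Theorem~\ref{th:design} is therefore sharp for every fixed level of connectivity.

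\section{Conclusion}
When agents with different minimizers sample their neighbours independently, the combination weights enter the leading term of the MSD and can change it by a factor of order $K^2$. On undirected networks without cut vertices, a sparse family of one-way cycles prevents this term from growing with $K$. Recovering the $K$-fold gain of cooperation whenever it is available is NP-hard, and the optimal polynomial-time approximation exponents are one for undirected networks and two for directed networks. These results concern recursion \eqref{eq:alg} with full participation, in the limit $\mu\to0$ on each fixed network. They do not address transient behaviour, or strategies that keep additional state such as stored messages.

\end{document}
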